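\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,mathrsfs}
\newcommand{\bU}{{\bf U}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eop}{\hfill $\Box$}

\begin{document}

\title{The efficiency bound and adaptive estimation for non-sparse ``large $p$ and small $n$'' models with Gaussian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a non-sparse high-dimensional linear model the nuisance coefficients usually cannot be estimated consistently, and the classical efficiency bound for one coefficient is out of reach. We find the bound that replaces it. The errors are Gaussian with known variance $\sigma^2$. The covariate of interest is a linear function of the others plus independent noise, and this function is known or, in a well-conditioned Gaussian design, sufficiently sparse. The other covariates are fixed, or are sampled independently from a given law with bounded fourth moments. For every bounded star-shaped set of nuisance coefficients, the asymptotic minimax variance is then the oracle variance divided by $1-r_n/\sigma^2$, where $r_n$ is the minimax in-sample risk of fitting the nuisance part. The formula comes from two reductions, each using polynomially many calls, that turn any fitting method into an estimator of the coefficient and any estimator into a fitting method. For random designs with $\log p=o(n)$, a single estimator attains the bound simultaneously over all permutation-invariant star-shaped subsets of the unit ball. For Gaussian designs the bound is given by the minimax prediction error. For elliptical designs it can be much smaller.

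\

{\it Keywords.} Adaptability, bias correction, Dantzig selector, degrees of freedom, minimax variance, semiparametric efficiency.

\vspace{1ex}

{\it AMS subject classification}: 62C20, 62F12, 62J05, 62J07.

\vspace{1ex}

{\it Running head.} Efficiency in non-sparse models.
\end{abstract}

\newpage

\noindent {\large\bf 1. Introduction}

Suppose that the coefficient $\theta$ of a covariate $Z$ is wanted in a linear model that also contains a long covariate vector $U$ with coefficients $\gamma$. If $\gamma$ is very sparse, a selection method removes almost all of $\gamma'U$, and $\theta$ can be estimated with the oracle variance $\sigma^2/\tau^2$. Here $\sigma^2$ is the error variance and $\tau^2=Var(Z|U)$. If $\gamma$ is not sparse, part of $\gamma'U$ stays in the residual whatever method is used. One then needs to know how much accuracy must be lost, and which adjustment loses no more.

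Lin, Zhu and Gai (2010) proposed to adjust the sub-model chosen by the Dantzig selector of Cand\`es and Tao (2007) through an index $\alpha'U$ and some instrumental variables. They wanted an estimator that adapts to non-sparsity, to the tuning parameter and to the dimension. They took $\alpha$ to be the Dantzig estimate and left its optimal choice open. Their later paper (Lin, Zhu and Gai 2014, Remark 3.1) regarded an efficient choice of instrument as difficult or impossible.

Rates of convergence are now well understood. Root-$n$ inference with dense $\gamma$ is possible when the regression of $Z$ on $U$ is known or sufficiently sparse; see Zhu and Bradic (2018), Bradic, Fan and Zhu (2022) and Chen, Liu and Mukherjee (2024). Some condition of this type is needed. For an unknown well-conditioned covariance and $p/n$ tending to a limit above one, Lu (2026) proved that the minimax rate is slower than root-$n$.

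Less is known about the variance. Bellec and Zhang (2022, 2023) introduced a degrees-of-freedom adjustment and obtained the variances of debiased convex estimators under Gaussian designs. For randomized experiments, Wager {\it et al.} (2016) expressed the variance of a regression adjustment with Gaussian covariates by its prediction error, and Spiess (2018) showed that exactly design-unbiased estimators are leave-one-out adjustments. These results concern particular families of estimators. Robins and Ritov (1997) argued that the semiparametric bound is the wrong benchmark when the nuisance cannot be learned, and functional estimation in this regime is among the open directions surveyed by Maleki {\it et al.} (2026). To our knowledge, no sharp bound over all estimators is available for a general parameter set and a general design.

In this paper we obtain such a bound. We assume Gaussian errors of known variance, and that $Z$ is a linear function of $U$ plus independent noise, with this function known or accurately estimable. The precise conditions are (C1)--(C3) below. Let $\gamma$ range over a bounded star-shaped set, and let the design be fixed, or i.i.d.\ from a given law with bounded fourth moments. We show that
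$$\mbox{asymptotic minimax variance}\ =\ \frac{\sigma^2}{\tau^2}\cdot\frac{1}{1-r_n/\sigma^2},\eqno(1.1)$$
where $r_n$ is the minimax mean squared error for estimating the $n$ values $\gamma'U_i$. Least squares has in-sample risk $\sigma^2p/n$, so (1.1) extends the familiar inflation factor $1/(1-p/n)$ to sparse, dense and non-convex sets, with no proportionality between $p$ and $n$.

Three further results accompany (1.1). First, the correspondence between variance and in-sample risk holds at each parameter value, up to an arbitrarily small change of noise level, and both directions are constructive. Second, for i.i.d.\ designs with $\log p=o(n)$, one estimator attains (1.1) over all permutation-invariant star-shaped subsets of the unit ball at once. This is adaptability with the exact constant. Third, the best index $\alpha'U$ for a Gaussian design is the minimax predictor, whereas for elliptical designs even the best out-of-sample index can be far from efficient.

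The starting point of the lower bound is the identity of Brown (1971) between Bayes risk and Fisher information, used here in the form of the van Trees argument (Gill and Levit 1995). The main work is the upper bound. A minimax fit over an arbitrary set need not be continuous or stable, and its loss need not concentrate. We show how to repair any fit so that the adjustment of Bellec and Zhang applies to it.

The paper proceeds as follows. Section 2 gives the model and the conditions. Section 3 contains the estimator, the efficiency bound, the adaptability theorem and the relation with prediction. Calculation is discussed in Section 4 and an example in Section 5. All proofs are in the Appendix.

\

\noindent {\large\bf 2. A brief review of the model and conditions}

Write the $n$ observations as
$$Y=\theta Z+\mu+\sigma\varepsilon,\qquad Z=m+W,\qquad \mu=\bU\gamma,\qquad m=\bU\nu,\eqno(2.1)$$
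where $Y,Z,W,\varepsilon\in R^n$ and $\bU$ is the $n\times p$ matrix with rows $U_i'$. The scalar $\theta$ is specified in advance. For a given sub-model, each coefficient can be treated by placing the remaining covariates in $\bU$. We write $\|\cdot\|$ for the Euclidean norm and $u_n$ for the largest column norm of $\bU$. The constants $\sigma$ and $B$ are fixed and known, and everything else may vary with $n$. Stochastic orders are uniform over the models under consideration.

\begin{itemize}
\item[(C1)] $\bU$, $W$ and $\varepsilon$ are independent, and $\varepsilon\sim N(0,I_n)$. The $W_i$ are i.i.d.\ with mean zero, variance $\tau^2\ge 1/B$ and $EW_i^6\le B$. With probability tending to one, $\|\mu\|^2\le Bn$ and $\|m\|^2\le Bn$.
\item[(C2)] There is an estimator $\hat\nu$ with $u_n\|\hat\nu-\nu\|_{\ell_1}\sqrt{\log(np)}=o_p(\sqrt n)$.
\item[(C3)] There is an estimator $\check\theta$ with $\check\theta-\theta=O_p(n^{-1/2})$.
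\end{itemize}

Conditions (C2) and (C3) hold in two standard situations, neither of which requires $\gamma$ to be sparse. The first is that $\nu$ is known, as in a randomized experiment. Then take $\hat\nu=\nu$ and $\check\theta=W'Y/W'Z$; the dimension is unrestricted.

The second is that $(Z_i,U_i)$ is Gaussian with eigenvalues bounded away from zero and infinity, $\|(\theta,\gamma')\|$ is bounded, $p\ge n$, and $\nu$ has $k_0=o(\sqrt n/\log p)$ nonzero components. The Dantzig selector of $Z$ on $\bU$ then has $\ell_1$ error $O_p(k_0\sqrt{\log p/n})$ (Bickel, Ritov and Tsybakov 2009), which gives (C2). The estimator of Bradic, Fan and Zhu (2022) has error $O_p(n^{-1/2}+k_0\log p/n)$, which gives (C3).

A {\it fit} is any measurable, possibly randomized, rule $A$ that maps a vector $y\in R^n$ and the matrix $\bU$ to a vector $A(y)\in R^n$. An example is $A(y)=\bU\alpha(y)$, with $\alpha(y)$ the Dantzig selector. Define the in-sample risk at noise level $s$, and its minimax value over a set $\sB\subset R^p$, by
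$$\rho_s(A,\mu)=\frac1nE\{\|A(\mu+s\varepsilon)-\mu\|^2\,|\,\bU\},\qquad
r_n(s,\sB)=\inf_A\sup_{\gamma\in\sB}E\rho_s(A,\bU\gamma).$$
Neither quantity involves $Z$ or $\theta$. Finally put
$$\varphi(r)=\frac{\sigma^4}{\sigma^2-r}\quad(0\le r<\sigma^2),\qquad \varphi(r)=\infty\quad(r\ge\sigma^2).$$

\

\noindent {\large\bf 3. Efficient adaptive estimation and prediction}

\noindent{\bf 3.1 Bias-corrected estimator.} Fix $s>\sigma$ so close to $\sigma$ that $Bs^2/(B+s^2)<\sigma^2$. Set $\delta^2=(s^2-\sigma^2)/3$ and $\sigma_1^2=\sigma^2+\delta^2$. Let $A_1,\cdots,A_N$ be arbitrary fits. We add the fit $A_0(y)=By/(B+s^2)$, whose risk is at most $Bs^2/(B+s^2)$ when $\|\mu\|^2\le Bn$. Below, $\xi,\xi_0,\xi_1,\cdots$ are independent artificial $N(0,I_n)$ vectors.

{\it Step 1: repeat and select.} For an input $y$, put
$$y^+=y+\delta\xi_0,\qquad y^-=y-\sigma_1^2\xi_0/\delta .$$
If $y\sim N(\mu,\sigma_1^2I_n)$, these two vectors are independent; this way of splitting a Gaussian vector is well known (see Rasines and Young 2023). Project each of the vectors
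$$A_k(y^++\delta\xi_l),\qquad 0\le k\le N,\quad 1\le l\le L,$$
on the ball of radius $\sqrt{Bn}$ about zero. Let $A^*(y)$ be the projected vector closest to $y^-$. We take $L=n$.

{\it Step 2: constrain and smooth the residual.} Let $\Pi$ be the Euclidean projection on the convex set
$$\mathscr D=\Big\{v:\ \|v\|\le s\sqrt n,\ \ \|v\|_{\ell_\infty}\le 2s\sqrt{\log n},\ \ \|\bU'v\|_{\ell_\infty}\le 2su_n\sqrt{\log(np)}\Big\}.$$
The last restriction is the constraint of the Dantzig selector. Define
$$H(y)=E\,\Pi\{y+\delta\xi-A^*(y+\delta\xi)\},\eqno(3.1)$$
where the expectation is over the artificial randomness only. The map $H$ is smooth and takes values in $\mathscr D$. Write $\dv H=\sum_i\partial H_i/\partial y_i$.

{\it Step 3: correct a randomized initial value.} Let $\zeta$ be uniform on $[-1,1]$ and independent of the data. For a number $T_n>0$, put
$$\tilde\theta=\check\theta+T_n\zeta/\sqrt n,\qquad R=Y-\tilde\theta Z,\qquad \hat W=Z-\bU\hat\nu,\qquad \hat\tau^2=\|\hat W\|^2/n.$$
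The estimator and its variance factor are
$$\hat\theta=\tilde\theta+\frac{\hat W'H(R)}{\hat\tau^2\dv H(R)},\qquad
\hat V=\frac{n\|H(R)\|^2}{\{\dv H(R)\}^2}.\eqno(3.2)$$
They are defined arbitrarily if a denominator vanishes.

\

\noindent{\bf 3.2 Asymptotic normality and the efficiency bound.} The first theorem turns fitting accuracy into accuracy for $\theta$. It assumes nothing about the fits.

{\bf Theorem 3.1} {\it Assume (C1)--(C3) and $\log N=o(n)$, and let $\rho=\min_{0\le k\le N}\rho_s(A_k,\mu)$. If $T_n\to\infty$ sufficiently slowly, then
$$\hat\tau\sqrt{n/\hat V}\,(\hat\theta-\theta)\stackrel{D}\longrightarrow N(0,1)\eqno(3.3)$$
uniformly over the models, and
$$\hat V\le\varphi(\rho)+o_p(1).\eqno(3.4)$$}

{\bf Remark 3.1} The list may contain Dantzig selectors over a grid of tuning parameters, ridge fits, posterior means and nonlinear learners. The confidence interval based on (3.3) is asymptotically valid however poor they are, and (3.4) bounds its length by the risk of the best one.

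For the converse, let $\bar\theta$ be any estimator and fix $T>0$. Given $\bU$, $m$ and $\mu$, consider the local models
$$Y=\theta Z+(\mu-\theta m)+\sigma\varepsilon,\qquad \theta=\frac{t}{\tau\sqrt n},\qquad |t|\le T.\eqno(3.5)$$
These form the usual least favorable path, with nuisance coefficients $\gamma-\theta\nu$. With the density $\lambda(t)=T^{-1}\cos^2\{\pi t/(2T)\}$, define the local risk
$$V_T(\mu)=\int_{-T}^T E_t\big[\min\{n\tau^2(\bar\theta-\theta)^2,4T^2\}\,\big|\,\bU\big]\lambda(t)\,dt .$$

{\bf Theorem 3.2} {\it Assume the distributional part of (C1), and let $0<s<\sigma$. From $\bar\theta$, $m$ and the law of $W$ one can construct a fit $A$ such that, for all $n$ and all $\mu\in R^n$,
$$\rho_s(A,\mu)\le\sigma^2-\sigma^4\Big(\frac1{\sqrt{V_T(\mu)}}-\frac\pi T\Big)_+^2+\frac{s^2\sigma^2}{n(\sigma^2-s^2)}.\eqno(3.6)$$}

For large $n$ and $T$, the right side of (3.6) is approximately $\varphi^{-1}(V_T(\mu))$. Thus Theorems 3.1 and 3.2 are inverse to each other at each $\mu$, apart from the small change in noise level. Neither proof uses that $\mu$ is linear in $\bU$, so both theorems also cover partially linear models.

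We now pass to a parameter set $\sB$, under one of the following conditions.

\begin{itemize}
\item[(C4)] $\bU$ is non-random and $\|\bU\gamma\|^2\le Bn$ for all $\gamma\in\sB$.
\item[(C5)] The $U_i$ are i.i.d.\ from a given law, $E(\gamma'U_1)^4\le(B/2)^2\|\gamma\|^4$ for all $\gamma\in R^p$, and $\sB$ lies in the unit ball.
\end{itemize}

In both cases $r_n(s,\sB)\le Bs^2/(B+s^2)$. Keep the laws of $\bU$ and $W$ fixed, let $\nu$ range over a set $\mathscr N$ containing zero, and put
$$\mathscr R_{n,M}=\inf_{\bar\theta}\ \sup_{|\theta|\le1,\ \gamma\in\sB,\ \nu\in\mathscr N}E\min\{n\tau^2(\bar\theta-\theta)^2,M\}.$$
The loss is truncated as in the classical local asymptotic minimax theorem. We call $\sB$ star-shaped if $c\sB\subset\sB$ for $0\le c\le1$. Bounded sets of sparse vectors defined by sparsity and norm constraints, $\ell_q$ balls, ellipsoids, and their sums and unions are of this kind.

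{\bf Theorem 3.3} {\it Assume (C1)--(C3) uniformly over this family of models, and either (C4) or (C5).

(a) For $0<T\le\tau\sqrt n$,
$$\mathscr R_{n,4T^2}\ge\big\{\varphi(r_n(\sigma,\sB))^{-1/2}+\pi/T\big\}^{-2}.$$

(b) There are a sequence $s_n\downarrow\sigma$ and an estimator of the form (3.2) that satisfies (3.3) and $\hat V\le\varphi(r_n(s_n,\sB))+o_p(1)$.

(c) If $\sB$ is star-shaped, this estimator is asymptotically minimax, and
$$\lim_{M\to\infty}\limsup_{n\to\infty}\Big|\mathscr R_{n,M}-\frac{\sigma^2}{1-r_n(\sigma,\sB)/\sigma^2}\Big|=0.$$}

{\bf Remark 3.2} Under the conditions of (c), the oracle variance is attainable if and only if $r_n(\sigma,\sB)\to0$. This agrees with the theorem of Klaassen (1987) that efficient estimation in a fixed model requires a consistent estimate of the influence function. Part (c) gives the exact loss when consistency fails. If $\nu$ is known and nonzero, the theorem applies with $W$ in place of $Z$ and $\gamma+\theta\nu$ in place of $\gamma$.

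\

\noindent{\bf 3.3 Adaptability.} The estimator in Theorem 3.3 depends on $\sB$, which is seldom known. This dependence can be removed for all sets that treat the coordinates symmetrically. Let $\mathscr O_\gamma$ be the set of vectors obtained by permuting the components of $\gamma$.

{\bf Theorem 3.4} {\it Assume (C1)--(C3) uniformly over $|\theta|\le1$, $\|\gamma\|\le1$ and $\nu\in\mathscr N$. Let the design satisfy (C5), and let $\log p=o(n)$. There are a sequence $s_n\downarrow\sigma$ and a single estimator that satisfies (3.3) and
$$\hat V\le\varphi\big(r_n(s_n,\mathscr O_\gamma)\big)+o_p(1)$$
uniformly over $\|\gamma\|\le1$. This estimator attains the bound of Theorem 3.3(c) for every sequence of permutation-invariant star-shaped subsets of the unit ball.}

The benchmark here is a statistician who is told all the values of the nuisance coefficients but not their positions, as in the compound decision problem of Robbins (1951). So it costs nothing asymptotically not to know whether the model is sparse, dense or a mixture of the two. The design itself need not be permutation-invariant. The estimator uses the law of $U_1$, and we do not claim that it can be computed in polynomial time.

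\

\noindent{\bf 3.4 Prediction.} Under (C5) let $\Sigma=E(U_1U_1')$, and define the minimax excess prediction error
$$P_n(\sB)=\inf_\alpha\sup_{\gamma\in\sB}E\{(\alpha-\gamma)'\Sigma(\alpha-\gamma)\},$$
where $\alpha$ is computed from $n-1$ observations $(U_i,\gamma'U_i+\sigma\varepsilon_i)$. Subtracting the best out-of-sample index $\alpha'U$ leaves a residual with worst-case second moment $\sigma^2+P_n(\sB)$.

{\bf Theorem 3.5} {\it Assume (C5) with $U_i\sim N(0,\Sigma)$, and let $\sB$ be star-shaped. Then
$$\sigma^2+P_n(\sB)=\varphi(r_n(\sigma,\sB))+o(1).\eqno(3.7)$$}

For Gaussian designs this identifies the optimal $\alpha$. When $\nu=0$, rotate the sample so that $Z$ lies along the first axis, and compute a minimax predictor $\alpha$ from the other $n-1$ rows. The proof shows that $Z'(Y-\bU\alpha)/\|Z\|^2$ has variance factor $\sigma^2+P_n(\sB)$, so it is efficient. The identity (3.7) also shows that the in-sample and out-of-sample minimax risks determine each other. It can fail for non-Gaussian designs, as Section 5 shows.

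\

\noindent {\large\bf 4. Calculation of the reductions}

Let $h(x)=\Pi\{x-A^*(x)\}$. Gaussian integration by parts gives
$$H(y)=Eh(y+\delta\xi),\qquad \dv H(y)=\delta^{-1}E\{\xi'h(y+\delta\xi)\}.$$
No derivative of a fit is therefore needed. Replace both expectations by averages of $n^2$ independent draws. Since $\|h\|\le s\sqrt n$, this changes $H(R)$ by $O_p(n^{-1/2})$ in norm and $\dv H(R)$ by $O_p(1)$. The proof of Theorem 3.1 shows that $\dv H(R)$ and $\|H(R)\|^2$ are of exact order $n$, so the theorem remains true. The calculation uses $(N+1)n^3$ calls to the fits and $n^2$ projections on $\mathscr D$.

The fit in Theorem 3.2 is built from one expectation, the vector $G$ in (A.6). Replacing it by an average of $n^2$ draws preserves its mean and increases $E\|G\|^2$ by at most $4T^2$. Hence (3.6) holds with $V_T(\mu)+4T^2/n$ in place of $V_T(\mu)$, using $n^2$ calls to $\bar\theta$.

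Thus, for polynomial $N$ and a law of $W$ that can be sampled, both reductions preserve polynomial running time. A computational barrier for in-sample fitting is a barrier for efficient estimation of $\theta$, and conversely.

\

\noindent {\large\bf 5. An example}

Consider a few large coefficients together with many small ones, as in the simulations of Lin, Zhu and Gai (2010). For fixed $0<b<1$ let
$$\sB=\{\gamma_1+\gamma_2:\ \|\gamma_1\|_{\ell_0}\le k,\ \|\gamma_1\|\le1-b,\ \|\gamma_2\|\le b\}.$$

{\bf Corollary 5.1} {\it Assume the conditions of Theorem 3.3 with (C5), and let $U_1$ be spherically distributed. Suppose that $p\to\infty$, $k\log p=o(n)$, and the expected spectral distribution of the $n\times n$ matrix $\bU\bU'/p$ converges weakly to $F$. Then the asymptotic minimax variance is $V/\tau^2$, where
$$V=\Big\{\int\frac{dF(x)}{\sigma^2+b^2x}\Big\}^{-1}.\eqno(5.1)$$}

For $U_1\sim N(0,I_p)$ and $p/n\to\kappa\in(0,\infty)$, the Marchenko--Pastur equation turns (5.1) into
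$$V=\sigma^2+\frac{\kappa b^2V}{b^2+\kappa V}.$$
Here $V-\sigma^2$ is the minimax ridge risk of Dicker (2016), in agreement with (3.7). If $p=2n$ and $b^2=9\sigma^2$, then $V\approx6.22\sigma^2$. Removing the sparse part exactly, and nothing else, gives $10\sigma^2$.

Next let $U_1$ be a $N(0,I_p)$ vector multiplied by an independent bounded scalar $S$ of fixed law, and let $p/n\to\infty$. Then $\bU\bU'/p-\mbox{diag}(S_i^2)\to0$ in operator norm, in probability. So $F$ is the law of $S^2$, and $V$ is the {\it harmonic} mean of $\sigma^2+b^2S^2$.

On the other hand, take $\gamma$ uniform on the sphere of radius $b$. The data carry no information on the sign of its component orthogonal to the rows of $\bU$, so $P_n(\sB)\ge b^2(1-n/p)ES^2$. Every out-of-sample index therefore leaves at least the {\it arithmetic} mean of $\sigma^2+b^2S^2$ in the limit. If $b^2=9\sigma^2$ and $S^2$ equals $1/9$ or $17/9$ with equal probability, the two means are $3.6\sigma^2$ and $10\sigma^2$.

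\

\noindent {\large\bf Appendix}

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $p$, the design or the fits. They may depend on $B$, on the fixed noise levels and on a fixed $T$. The standard normal distribution function is $\Phi$.

The first lemma converts a bound on the expected loss into a bound with high probability. The Lipschitz property used in its proof is known from Bakry and Ledoux (1996).

{\bf Lemma A.1} {\it Fix $0<\sigma_1<s$, put $\delta^2=(s^2-\sigma_1^2)/2$, and let $A^*$ be the rule of Step 1 with a general $L$. Let $\bU$ be fixed, $\|\mu\|^2\le Bn$, $\|\mu_0\|^2\le Bn$ and $\|\mu-\mu_0\|^2\le n\eta^2$. If $\log\{(N+1)L\}=o(n)$ and $\log L/(1+n\eta^2)\to\infty$, then
$$n^{-1}\|A^*(\mu+\sigma_1\varepsilon)-\mu\|^2\le\min_k\rho_s(A_k,\mu_0)+o_p(1),$$
uniformly in $\bU$, $\mu$, $\mu_0$ and the fits.}

{\it Proof} \ Projection on the ball does not increase the loss. We may thus suppose that all fits take values in the ball. Let $A$ be a fit with the smallest risk $\rho_0\le4B$ at $\mu_0$. Fix $a>0$ and define
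$$q(x)=P\{\|A(x+\delta\xi)-\mu_0\|^2\le n(\rho_0+a)\}.$$
Write $y^+=\mu+e$, where $e\sim N(0,(s^2-\delta^2)I_n)$. Markov's inequality gives $Eq(\mu_0+e)\ge c_a$, where $c_a=a/(4B+a)$.

We claim that $Lq(y^+)\to\infty$ in probability. Gaussian shifts are mutually absolutely continuous, so either $q\equiv1$, and the claim is trivial, or $0<q<1$ everywhere. In the second case the Neyman--Pearson lemma gives
$$q(x_1)\le\Phi\{\Phi^{-1}(q(x_2))+\|x_1-x_2\|/\delta\}.$$
Hence $g=\Phi^{-1}\circ q$ is Lipschitz with constant $1/\delta$. By the Gaussian Poincar\'e inequality, $g(\mu_0+e)$ has variance at most $s^2/\delta^2$. It is at least $\Phi^{-1}(c_a/2)$ with probability at least $c_a/2$, so Chebyshev's inequality bounds its mean from below. Therefore
$$g(y^+)\ge-O_p(1)-\eta\sqrt n/\delta,\qquad -\log q(y^+)=O_p(1+n\eta^2),$$
and the claim follows.

Given $y^+$, the $L$ trials are independent. With probability tending to one, some candidate thus has squared distance at most $n(\rho_0+a)$ from $\mu_0$, and at most $n(\rho_0+a+C\eta)$ from $\mu$. The conditions on $L$ force $\eta\to0$.

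For each candidate $x$,
$$\|y^--x\|^2-\|y^--\mu\|^2=\|x-\mu\|^2-2(y^--\mu)'(x-\mu).$$
The vector $y^--\mu$ has i.i.d.\ centered normal components of bounded variance, and is independent of the candidates. The largest cross term is consequently $O_p([n\log\{(N+1)L\}]^{1/2})=o_p(n)$. The selected candidate is within $o_p(n)$ of the best in squared loss. Since $a$ is arbitrary, the lemma follows. \eop

\

The second lemma shows that, after smoothing, every bounded map is nearly linear along a random direction.

{\bf Lemma A.2} {\it Let $H(y)=Eh(y+\delta\xi)$, where $h$ is measurable and $\|h\|\le s\sqrt n$. Then $\|\nabla H\|_F^2\le s^2n/\delta^2$, where $\|\cdot\|_F$ is the Frobenius norm. Let $W$ be as in (C1) and $v=tW/\sqrt n$. Uniformly in $h$, in non-random $y$ and in $|t|\le T$,
$$\|H(y+v)-H(y)\|=O_p(n^{1/4}),\eqno({\rm A}.1)$$
$$W'H(y+v)=W'H(y)+t\tau^2n^{-1/2}\dv H(y)+O_p(n^{1/4}).\eqno({\rm A}.2)$$}

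{\it Proof} \ We have $\partial H_i/\partial y_j=\delta^{-1}E\{\xi_jh_i(y+\delta\xi)\}$, so the first assertion is Bessel's inequality. Put
$$\ell(\xi)=\exp\{v'\xi/\delta-\|v\|^2/(2\delta^2)\},$$
so that $H(y+v)=E_\xi\{h(y+\delta\xi)\ell(\xi)\}$.

If $\Psi$ is a random element of a Hilbert space and $\tilde\Psi$ is an independent copy, then for every fixed $f$,
$$E\langle f,\Psi\rangle^2\le\|f\|^2\{E\langle\Psi,\tilde\Psi\rangle^2\}^{1/2}.\eqno({\rm A}.3)$$
Indeed, the operator norm of $E(\Psi\otimes\Psi)$ is at most its Hilbert--Schmidt norm.

Let $J$ be the indicator of $\{\|W\|^2\le2n\tau^2\}$; then $P(J=1)\to1$. Mark independent copies by a tilde and put $x=t^2W'\tilde W/(n\delta^2)$, which is bounded when $J\tilde J=1$. The Marcinkiewicz--Zygmund inequality gives $E(W'\tilde W)^6\le Cn^3$.

First take $\Psi=J(\ell-1)$ in $L^2(\xi)$. Then $\langle\Psi,\tilde\Psi\rangle=J\tilde J(e^x-1)$, whose second moment is at most $C/n$. Apply (A.3) to each $f=h_i(y+\delta\,\cdot)$ and sum over $i$. This gives $E\{J\|H(y+v)-H(y)\|^2\}\le C\sqrt n$, and hence (A.1).

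Next take $\Psi=JW(\ell-1-v'\xi/\delta)$ in $L^2(\xi;R^n)$. Now
$$\langle\Psi,\tilde\Psi\rangle=J\tilde J\,W'\tilde W\,(e^x-1-x),$$
whose second moment is at most $Cn^{-4}E(W'\tilde W)^6\le C/n$. By (A.3) with $f=h(y+\delta\,\cdot)$,
$$W'\{H(y+v)-H(y)-\nabla H(y)v\}=O_p(n^{1/4}).$$
Finally, $W'\nabla H(y)W$ has mean $\tau^2\dv H(y)$ and variance at most $C\|\nabla H(y)\|_F^2\le Cn$. This proves (A.2). \eop

\

{\it Proof of Theorem 3.1} \ We first condition on $\bU$, on the event $\|\mu\|^2,\|m\|^2\le Bn$. There $\rho\le\sigma^2-c$, because the list contains $A_0$.

{\it (i) Properties of $H$.} Let $y=\mu+\sigma\varepsilon$ and $e=\sigma\varepsilon+\delta\xi\sim N(0,\sigma_1^2I_n)$. Gaussian tail bounds give $P(e\in\mathscr D)\to1$. On this event,
$$\|\Pi\{\mu+e-A^*(\mu+e)\}-e\|^2\le\|A^*(\mu+e)-\mu\|^2.$$
By Lemma A.1 with $\eta=0$, the left side is at most $n\rho+o_p(n)$. It is always at most $2s^2n+2\|e\|^2$, so the positive part of its excess over $n\rho$ has expectation $o(n)$. Averaging over the artificial randomness and using Jensen's inequality, we get
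$$\|H(y)-(y-\mu)\|^2\le n\rho+o_p(n).\eqno({\rm A}.4)$$

For a smooth map $f:R^n\to R^n$ that is bounded together with its derivative, Stein's identity applied twice gives
$$E\{\varepsilon'f(\varepsilon)-\dv f(\varepsilon)\}^2=E\|f\|^2+E\tr\{(\nabla f)^2\};$$
see Bellec and Zhang (2021). For $f(\varepsilon)=H(\mu+\sigma\varepsilon)$ the right side is at most $Cn$ by Lemma A.2. Thus
$$\sigma^2\dv H(y)=(y-\mu)'H(y)+o_p(n),\qquad \|y-\mu\|^2=n\sigma^2+o_p(n).\eqno({\rm A}.5)$$

Put $Q(y)=\|H(y)\|^2/n$ and $D(y)=\dv H(y)/n$. Expanding (A.4) and using (A.5),
$$2\sigma^2D-Q\ge\sigma^2-\rho-o_p(1),\qquad \sigma D\le\sqrt Q+o_p(1).$$
Also $Q\le s^2$. Hence $D$ and $Q$ lie between two positive constants with probability tending to one. Since $\sigma^4D^2/Q\ge2\sigma^2D-Q$, we obtain $Q/D^2\le\varphi(\rho)+o_p(1)$.

{\it (ii) A non-random initial value.} Fix $T$, and replace $\tilde\theta$ by $\theta-t/\sqrt n$ with $|t|\le T$ non-random. Then
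$$R=y_t+tW/\sqrt n,\qquad y_t=\mu+\sigma\varepsilon+tm/\sqrt n .$$
Given $W$ with $\|W\|^2\le2n\tau^2$, both $y_t$ and $R$ are shifts of $y$ by vectors of bounded norm. For any vector $w$ and any event $\mathscr E$, the Cauchy--Schwarz inequality gives
$$P(y+w\in\mathscr E)^2\le e^{\|w\|^2/\sigma^2}P(y\in\mathscr E).$$
All conclusions of (i) therefore hold at $y_t$ and at $R$. In particular $\hat V=Q(R)/D(R)^2$ satisfies (3.4).

The vector $y_t$ is independent of $W$, so Lemma A.2 applies conditionally on it. By (A.1) and (A.5),
$$Q(R)=Q(y_t)+o_p(1),\qquad D(R)=D(y_t)+o_p(1).$$
Since $H(R)\in\mathscr D$, condition (C2) gives
$$|(\hat W-W)'H(R)|\le\|\hat\nu-\nu\|_{\ell_1}\|\bU'H(R)\|_{\ell_\infty}=o_p(\sqrt n).$$
It also gives $\|\hat W-W\|\le u_n\|\hat\nu-\nu\|_{\ell_1}=o_p(\sqrt n)$, so that $\hat\tau^2=\tau^2+o_p(1)$. Substituting (A.2) into (3.2),
$$\sqrt n(\hat\theta-\theta)=-t+\frac{n^{-1/2}W'H(y_t)+t\tau^2D(y_t)+o_p(1)}{\hat\tau^2D(R)}
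=\frac{W'H(y_t)}{\sqrt n\,\tau^2D(y_t)}+o_p(1).$$
The left side of (3.3) is thus $W'H(y_t)/\{\tau\|H(y_t)\|\}+o_p(1)$. Given $\bU$ and $y_t$, the Berry--Esseen bound for this weighted sum is
$$C\|H(y_t)\|_{\ell_\infty}/\|H(y_t)\|=O_p(\sqrt{\log n/n}).$$
This proves (3.3) for the non-random initial value.

{\it (iii) The actual initial value.} For each fixed $T$, the conclusions of (ii) are uniform in $|t|\le T$ and in the model. They remain uniform in $|t|\le T_n$ if $T_n\to\infty$ slowly enough. They then hold when $t$ is uniform on $[-T_n,T_n]$ and independent of the data.

The actual value is $t=\sqrt n(\theta-\check\theta)-T_n\zeta$. Given the data, its law is within total variation distance $\sqrt n|\check\theta-\theta|/(2T_n)$ of that uniform law. This is $o_p(1)$ by (C3), which completes the proof. \eop

\

{\it Proof of Theorem 3.2} \ For an input $y$, draw $W$ and $t\sim\lambda$ independently, and apply $\bar\theta$ to the data
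$$Y=y+tW/(\tau\sqrt n),\qquad Z=m+W .$$
Let $\bar t$ be $\tau\sqrt n\,\bar\theta$ truncated to $[-T,T]$, and define
$$G(y)=\sqrt n\,E\{(\bar t-t)W/\tau\,|\,y,\bU\}.\eqno({\rm A}.6)$$
If $y=\mu+\sigma\varepsilon$, the artificial data follow (3.5). Hence $E(\bar t-t)^2\le V$, where $V=V_T(\mu)$. The variables $W_i/\tau$ are orthonormal, so Bessel's inequality gives $E\|G\|^2\le nV$.

The score for $t$ in (3.5) is $W'\varepsilon/(\sigma\tau\sqrt n)$. Because $\lambda(\pm T)=0$, integration by parts in $t$ yields
$$E\Big[(\bar t-t)\Big\{\frac{W'\varepsilon}{\sigma\tau\sqrt n}+\frac{\dot\lambda(t)}{\lambda(t)}\Big\}\Big]=1,$$
where $\dot\lambda$ is the derivative of $\lambda$. Since $\int\dot\lambda^2/\lambda=\pi^2/T^2$, we get $V>0$ and $E(\varepsilon'G)/(\sigma n)\ge1-\pi\sqrt V/T$. For every $a\ge0$, therefore,
$$n^{-1}E\|y-aG(y)-\mu\|^2\le\sigma^2-2a\sigma^2(1-\pi\sqrt V/T)+a^2V.\eqno({\rm A}.7)$$
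The minimum of the right side over $a\ge0$ is $\sigma^2-\sigma^4(V^{-1/2}-\pi/T)_+^2$.

It remains to choose $a$ without knowing $\mu$. Given $y\sim N(\mu,s^2I_n)$, put $d^2=\sigma^2-s^2$, $y^+=y+d\xi$ and $y^-=y-s^2\xi/d$. These vectors are independent, with noise variances $\sigma^2$ and $s^2\sigma^2/d^2$. Let $A(y)$ be the projection of $y^-$ on the line $\{y^+-aG(y^+):a\in R\}$. Given $y^+$, its expected squared error is at most the squared distance from $\mu$ to the line plus $s^2\sigma^2/d^2$. Together with (A.7), this proves (3.6). \eop

\

For a random design we need a nearly minimax fit whose risk is controlled for most $\bU$, and not only on average. Under (C5), Chebyshev's inequality shows that $\|\bU\gamma\|^2\le Bn$ with probability tending to one, uniformly over the unit ball.

{\bf Lemma A.3} {\it Assume (C5) and fix $0<s<s_1$. There is a fit $A$ such that
$$\rho_s(A,\bU\gamma)\le r_n(s_1,\sB)+o_p(1),$$
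uniformly in $\sB$ and $\gamma\in\sB$.}

{\it Proof} \ Let $\{\gamma_j\}$ be a finite $n^{-1}$-net of $\sB$, contained in $\sB$. Put $x_0=s_1^{-2}$ and $x_1=s^{-2}$. Consider the experiment in which $x$ is uniform on $[x_0,x_1]$ and one observes $(x,\bU,\bU\gamma+x^{-1/2}\varepsilon)$. It can be produced from noise level $s$ by adding noise, and it can in turn be degraded to level $s_1$. Hence the Bayes risk $\beta(w)$ of any prior $w$ on the net is at most $r_n(s_1,\sB)$.

Choose $w$ to maximize $\beta$, and let $A_w$ be the posterior mean of $\bU\gamma$. Its risk at each $\gamma_j$ is at most $\beta(w)$. To see this, give $\gamma_j$ additional mass $u$ by mixing, and call the new prior $w_u$. Then
$$\beta(w)\ge\beta(w_u)\ge(1-u)\beta(w)+u\cdot\{\mbox{risk of $A_{w_u}$ at }\gamma_j\}.$$
Let $u\downarrow0$ and use Fatou's lemma. Regarding $A_w$ as a randomized fit at level $s$, we have $E\rho_s(A_w,\bU\gamma)\le r_n(s_1,\sB)$ on the net.

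Fix $\gamma$ in the net, put $\Delta_j=\bU(\gamma_j-\gamma)$, and define
$$\Lambda(x)=\log\sum_jw_j\exp\{\sqrt x\,\varepsilon'\Delta_j-x\|\Delta_j\|^2/2\},\qquad K(x)=-E\{\Lambda(x)|\bU\}.$$
Let $\langle\cdot\rangle$ denote the average over $j$ with weights proportional to the summands; these are the posterior weights. Gaussian integration by parts gives
$$\frac{dK}{dx}=\frac12E\{\|\langle\Delta\rangle\|^2\,|\,\bU\},$$
which is the mismatched estimation identity of Verd\'u (2010). Since $\langle\Delta\rangle$ is the error of the posterior mean,
$$\rho_s(A_w,\bU\gamma)=\frac{2\{K(x_1)-K(x_0)\}}{n(x_1-x_0)}.\eqno({\rm A}.8)$$

Let $\Lambda_{-i}$ and $\langle\cdot\rangle_{-i}$ be defined without row $i$, and let $\Delta^{(i)}$ be the $i$th component of $\Delta$. Jensen's inequality and completion of the square give
$$\sqrt x\,\varepsilon_i\langle\Delta^{(i)}\rangle_{-i}-\frac x2\langle(\Delta^{(i)})^2\rangle_{-i}\ \le\ \Lambda-\Lambda_{-i}\ \le\ \frac{\varepsilon_i^2}2 .$$
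The weights in $\langle\cdot\rangle_{-i}$ are independent of row $i$, so (C5) implies $E(\Lambda-\Lambda_{-i})^2\le C$. By the Efron--Stein inequality, $Var\,K(x)\le Var\,\Lambda(x)\le Cn$. Thus (A.8) is within $O_p(n^{-1/2})$ of its mean.

Finally let $A$ be $A_w$ projected on the ball of radius $\sqrt{Bn}$. With probability tending to one this does not increase the risk at a given net point, and it makes the loss bounded. Moving $\gamma$ by at most $n^{-1}$ moves $\bU\gamma$ by $O_p(n^{-1/2})$. The conditional law of the input then changes by $o_p(1)$ in total variation, so the risk of $A$ changes by $o_p(1)$. \eop

\

{\bf Lemma A.4} {\it Assume (C5) and fix $0<s_1<s_2$. Let $\sB,\sB_1,\cdots,\sB_N$ lie in the unit ball, with $\log N=o(n)$. Suppose that each point of $\sB$ is within $\eta_n$ of a point of $\bigcup_k\sB_k$, where $0<\eta_n\to0$. Then, uniformly in the sets,
$$r_n(s_1,\sB)\le\max_kr_n(s_2,\sB_k)+o(1).$$}

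{\it Proof} \ Take fits $A_k$ that are within $1/n$ of minimax for $\sB_k$ at level $s_2$. For $\gamma\in\sB$ choose $\gamma_0\in\sB_k$ within $\eta_n$ of it. With probability tending to one,
$$\|\bU\gamma\|^2\le Bn,\qquad\|\bU\gamma_0\|^2\le Bn,\qquad\|\bU(\gamma-\gamma_0)\|^2\le n\eta_n.$$
On this event apply Lemma A.1 with noise levels $s_1<s_2$, $\eta^2=\eta_n$ and $L=\lceil n\exp(n\sqrt{\eta_n})\rceil$. The loss is bounded there, so
$$\rho_{s_1}(A^*,\bU\gamma)\le\rho_{s_2}(A_k,\bU\gamma_0)+o(1).$$
Off this event the loss is at most $2B+2\|\bU\gamma\|^2/n$, which has a bounded second moment. Taking expectations proves the lemma. \eop

\

{\it Proof of Theorem 3.3} \ (a) Let $\bar\theta$ have maximum risk $\bar V$ for $M=4T^2$. Take $\nu=0$. The models (3.5) then belong to the family, so $EV_T(\bU\gamma)\le\bar V$ for all $\gamma\in\sB$. Average (A.7) over $\bU$, use Jensen's inequality for $\sqrt V$, and minimize over the constant $a$. This gives
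$$r_n(\sigma,\sB)\le\sigma^2-\sigma^4(\bar V^{-1/2}-\pi/T)_+^2,$$
which rearranges to (a).

(b) Fix $\sigma<s<s_1$ with $Bs_1^2/(B+s_1^2)<\sigma^2$. Under (C5) use the fit of Lemma A.3. Under (C4) use a fit within $1/n$ of minimax at level $s$, and note that $r_n$ is nondecreasing in the noise level. In either case Theorem 3.1 gives (3.3) and $\hat V\le\varphi(r_n(s_1,\sB))+o_p(1)$, uniformly over the family. This holds for every such $s_1$, so a diagonal choice gives $s_n\downarrow\sigma$.

(c) Let $s>\sigma$. Multiplying $\bU\gamma+s\varepsilon$ by $\sigma/s$ gives an observation at level $\sigma$ with parameter $\sigma\gamma/s\in\sB$. Therefore
$$r_n(s,\sB)\le(s/\sigma)^2r_n(\sigma,\sB).\eqno({\rm A}.9)$$
So the estimator in (b) has $\hat V\le\varphi(r_n(\sigma,\sB))+o_p(1)$. By (3.3), its maximum truncated risk is at most $\varphi(r_n(\sigma,\sB))+o(1)$ for each fixed $M$. Part (a) gives the matching lower bound as $M\to\infty$, because $\sigma^2\le\varphi(r_n(\sigma,\sB))\le\sigma^2+B$. \eop

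\

{\it Proof of Theorem 3.4} \ The projection of a $N(0,I_p)$ vector on the cone $\{x_1\ge\cdots\ge x_p\}$ has expected squared norm $\sum_{j\le p}1/j$ (see Amelunxen {\it et al.} 2014). The intersection of this cone with the unit ball thus has Gaussian width at most $\sqrt{\log(ep)}$. By Sudakov's inequality it can be divided into $N$ cells of diameter at most $\eta_n$, with
$$\log N\le C\eta_n^{-2}\log(ep).$$
Choose $\eta_n\to0$ so slowly that $\log N=o(n)$. Let $\sB_k$ consist of all permutations of the vectors in cell $k$. These sets cover the unit ball. If $\gamma\in\sB_k$, every point of $\sB_k$ is within $\eta_n$ of a point of $\mathscr O_\gamma$.

Fix $\sigma<s<s_1<s_2$ with $Bs_2^2/(B+s_2^2)<\sigma^2$, and let $A_k$ be the fit of Lemma A.3 for $\sB_k$. For $\gamma\in\sB_k$, Lemmas A.3 and A.4 give
$$\rho_s(A_k,\bU\gamma)\le r_n(s_1,\sB_k)+o_p(1)\le r_n(s_2,\mathscr O_\gamma)+o_p(1),$$
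uniformly in $k$ and $\gamma$. Apply Theorem 3.1 to $A_1,\cdots,A_N$, and let $s_2\downarrow\sigma$ by a diagonal choice. This proves the first assertion.

If $\sB$ is permutation-invariant and contains $\gamma$, then $\mathscr O_\gamma\subset\sB$. If it is also star-shaped, (A.9) gives $r_n(s_n,\mathscr O_\gamma)\le r_n(\sigma,\sB)+o(1)$. This proves the second assertion. \eop

\

{\it Proof of Theorem 3.5} \ The two sides of (3.7) do not involve $Z$. We may therefore use Theorem 3.3 with $\mathscr N=\{0\}$ and $Z=W\sim N(0,I_n)$. Write $\varphi_n=\varphi(r_n(\sigma,\sB))$.

Rotate the sample by an orthogonal matrix, depending only on $Z$, that maps $Z$ to $(\|Z\|,0,\cdots,0)'$. The rotated pair $(\bU,\varepsilon)$ has its original law and is independent of $Z$. Rows $2,\cdots,n$ form a training sample free of $\theta$. The first response is
$$\|Z\|\theta+Y_0,\qquad Y_0=\gamma'U_0+\sigma\varepsilon_0,$$
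where $(U_0,\varepsilon_0)$ is a new independent observation.

For $\alpha$ computed from the training sample, the estimator $Z'(Y-\bU\alpha)/\|Z\|^2$ has error $(Y_0-\alpha'U_0)/\|Z\|$. Its mean squared error is
$$\frac{\sigma^2+E\{(\alpha-\gamma)'\Sigma(\alpha-\gamma)\}}{n-2}.$$
Theorem 3.3(a) with $T=n^{1/4}$ now gives $\sigma^2+P_n(\sB)\ge\varphi_n-o(1)$.

Conversely, suppose that a training sample and $U_0$ are given. Draw $Z$, and draw $\theta$ uniformly from $[-1,1]$. Use $y^*=\|Z\|\theta$ as the first rotated response, compute the estimator $\hat\theta$ of Theorem 3.3(b), and put $f_0=y^*-\|Z\|\hat\theta$.

The joint law of $y^*$, $Y_0$, $U_0$, $Z$ and the training sample is within $E\{|Y_0|/(2\|Z\|)\}=o(1)$, in total variation, of the law in which $y^*=\|Z\|\theta+Y_0$. Under the latter law, $f_0-Y_0=\|Z\|(\theta-\hat\theta)$. Hence, for each fixed $a>0$ and uniformly in $\gamma\in\sB$,
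$$E\min\{(f_0-Y_0)^2,4a^2\}\le\varphi_n+o(1).$$
Let $f$ be $f_0$ truncated to $[-a,a]$. Then
$$(f-Y_0)^2\le\min\{(f_0-Y_0)^2,4a^2\}+4Y_0^2{\bf 1}\{|Y_0|>a\},$$
and the last term has expectation at most $C/a^2$. Regard $f$ as a function of $U_0$, and project it on the linear functions in $L^2(N(0,\Sigma))$. This gives an index $\alpha'U_0$ with no larger prediction error. Thus $\sigma^2+P_n(\sB)\le\varphi_n+C/a^2+o(1)$, and $a$ is arbitrary. \eop

\

{\it Proof of Corollary 5.1} \ Put ${\bf K}=\bU\bU'/p$ and
$$r(s)=\int\frac{s^2b^2x}{s^2+b^2x}\,dF(x).$$
Consider the fit $A(y)=b^2{\bf K}(s^2I+b^2{\bf K})^{-1}y$. By spherical symmetry, its expected risk at $\gamma$ equals its average over the sphere of radius $\|\gamma\|$. The average of $\mu\mu'$ over that sphere is $\|\gamma\|^2{\bf K}$. For $\|\gamma\|\le b$ the risk is therefore at most
$$n^{-1}E\tr\{s^2b^2{\bf K}(s^2I+b^2{\bf K})^{-1}\}=r(s)+o(1).\eqno({\rm A}.10)$$
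The same bound on the minimax risk holds for any translate of this ball. The vectors $\gamma_1$ have a $p^{-1}$-net whose cardinality has logarithm $O(k\log p)=o(n)$. Lemma A.4 and the continuity of $r$ give $\limsup r_n(\sigma,\sB)\le r(\sigma)$.

For the lower bound use the prior $N(0,b_1^2I_p/p)$ with $b_1<b$. Its Bayes risk is the left side of (A.10) with $(s,b)$ replaced by $(\sigma,b_1)$, and its mass outside $\sB$ tends to zero. By (C5), projecting a fit on the ball of radius $\sqrt{Bn}$ increases its maximum risk over $\sB$ by at most $o(1)$. For the projected fit the loss has a bounded second moment under the prior, so the parameters outside $\sB$ contribute $o(1)$ to its average risk. Letting $b_1\uparrow b$ gives $r_n(\sigma,\sB)\to r(\sigma)$. The set $\sB$ is star-shaped and $\varphi(r(\sigma))$ equals (5.1), so Theorem 3.3(c) completes the proof. \eop

\

\leftline{\large\bf References}

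\begin{description}

\item Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. {\it Inf. Inference}, {\bf 3}, 224-294.

\item Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. {\it Invent. Math.}, {\bf 123}, 259-281.

\item Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. {\it Ann. Statist.}, {\bf 49}, 1864-1903.

\item Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. {\it Bernoulli}, {\bf 28}, 713-743.

\item Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. {\it Ann. Statist.}, {\bf 51}, 391-436.

\item Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. {\it Ann. Statist.}, {\bf 37}, 1705-1732.

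\item Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. {\it Ann. Statist.}, {\bf 50}, 615-639.

\item Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\it Ann. Math. Statist.}, {\bf 42}, 855-903.

\item Cand\`es, E. J. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\it Ann. Statist.}, {\bf 35}, 2313-2351.

\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

\item Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. {\it Bernoulli}, {\bf 22}, 1-37.

\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli}, {\bf 1}, 59-79.

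\item Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. {\it Ann. Statist.}, {\bf 15}, 1548-1562.

\item Lin, L., Zhu, L. and Gai, Y. (2010). Adaptive post-Dantzig estimation and prediction for non-sparse ``large $p$ and small $n$'' models. arXiv:1008.1345.

\item Lin, L., Zhu, L. and Gai, Y. (2014). Inference for biased models: a quasi-instrumental variable approach. arXiv:1407.4184.

\item Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

\item Maleki, A., Sen, S., Balakrishnan, S. {\it et al.} (2026). High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076.

\item Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. {\it Biometrika}, {\bf 110}, 597-614.

\item Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. {\it Proc. Second Berkeley Symp. Math. Statist. Probab.}, 131-148.

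\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. {\it Statist. Med.}, {\bf 16}, 285-319.

\item Spiess, J. (2018). Optimal estimation when researcher and social preferences are misaligned. {\it Working paper}.

\item Verd\'u, S. (2010). Mismatched estimation and relative entropy. {\it IEEE Trans. Inform. Theory}, {\bf 56}, 3712-3720.

\item Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. {\it Proc. Natl. Acad. Sci. USA}, {\bf 113}, 12673-12678.

\item Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. {\it Electron. J. Statist.}, {\bf 12}, 3312-3364.

\end{description}

\end{document}
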